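# Optimal Convergence Rates for Sparse Zeroth-Order Optimization with Random Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning evaluates each mini-batch along random perturbations of $s$ selected weights. Wen et al. (2026) bound the squared gradient norm of such a method by $O((s+\log T)/(\rho\sqrt T))$ plus finite-difference errors, where $\rho$ is the captured fraction of gradient energy. We determine the best rate attainable by random-direction methods under their assumptions. With $q\ge2$ directions per mini-batch and fixed problem constants, it is

$$
\frac1\rho\min\left\{\sqrt{\frac{s}{qT}},\ \frac{s}{q\,T^{2/3}}\right\}.
$$

The upper bound uses only seed-replayed Gaussian perturbations. The lower bound allows unlimited memory, adaptive masks, and unlimited evaluations in the span of the directions. For $q\le s^{1-\Omega(1)}$ and horizons polynomial in $s$, the bounds agree up to a polylogarithmic factor. They agree up to a constant until shortly before the transition at $T=(s/q)^3$.

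## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a language model by adding a random direction to the weights, measuring the loss, and regenerating the direction from its seed. Sparse variants confine the direction to a mask of $s$ coordinates. For WIS-MeZO, Wen et al. (2026, Theorem 5.8) prove

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le
\frac{8L(s+2)\Delta+\frac12\big(\sigma^2+\frac14L^2h^2s(s+4)\big)(1+\log T)}{\rho\sqrt T}
+\frac{4L^2h^2s}{\rho}.
\tag{1}
$$

Here each mini-batch loss is $L$-smooth, $\sigma^2$ bounds the gradient variance, and $\Delta$ bounds the initial gap. The scale $h=\epsilon/\sqrt r$ combines their radius $\epsilon$ and density $r$.

Bound (1) leaves open how much can be gained from more directions, curvature estimates, line searches, momentum, or refreshed masks. The known lower bounds for nonconvex ZO optimization do not settle this, because they do not require the individual losses to be smooth. With smooth losses, two nearby evaluations of one mini-batch have almost the same gradient noise, and an algorithm can try to cancel it.

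We measure exactly how much cancellation random directions permit. Our contributions are the following.

- **A Faster Rate from Random Directions.** Under the assumptions of (1), we obtain the rate $s/(\rho qT^{2/3})$ with a finite-difference floor of the same order. Every perturbation and update is a combination of the current Gaussian directions.
- **A Matching Lower Bound.** No random-direction method improves on the rate in the abstract by more than a polylogarithmic factor. The dependence on $s,q,L,\Delta,\sigma$ and $\rho$ is matched simultaneously.
- **A Sharp Transition.** Variance reduction begins to help only when $q$ reaches about $s$ times the squared signal-to-noise ratio. Below that threshold, averaging the $q$ estimates with a tuned step is optimal.

## 2 Related Work

For gradient norm $\alpha$ in dimension $s$, ZO-SGD uses $O(s\alpha^{-4})$ evaluations (Ghadimi and Lan, 2013). SPIDER-type methods use $O(s\alpha^{-3})$ (Fang et al., 2018; Ji et al., 2019) by evaluating one sample at two iterates that differ by a learned vector. We do not lower this unrestricted count. Our upper bound recovers it at $q=s$, and our lower bound shows that few random directions cannot reach it. The algorithm combines the STORM recursion (Cutkosky and Orabona, 2019) with a random-subspace step (Kozak et al., 2021). Bounding central differences by concentration or Poincaré inequalities follows Shamir (2017) and Akhavan et al. (2024).

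Lower bounds from hidden chains go back to Carmon et al. (2020) and Arjevani et al. (2023). Duchi et al. (2015) use coordinate flips to obtain the dimension factor for convex ZO problems. The closest results are those of Zhang et al. (2026), on a ball, and Xia and Yuan (2026), who prove $\Omega(s\alpha^{-4})$ for a smooth objective with Lipschitz samples. That bound cannot hold for unrestricted algorithms when the samples are smooth, since SPIDER would contradict it.

Our instance shares three features with that of Xia and Yuan: a chain coupled to an estimation workspace, Gaussian feature noise, and recursive nesting. The new ingredient is a family of analytic gates. On a random $q$-dimensional slice, they can be hidden by noise that varies about $\sqrt{s/q}$ times more slowly than they do. This keeps every sample smooth and produces the transition.

## 3 Preliminaries

### 3.1 Sparse Zeroth-Order Optimization

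Let $w\in\mathbb R^s$ collect the selected weights. The other weights stay frozen. We write $F(w,\mathcal B)$ for the mini-batch loss and $f=\mathbb E F$ for the objective. The symbol $\nabla f(w)$ denotes the gradient in all weights, and $g(w)\in\mathbb R^s$ denotes its selected part.

### 3.2 Random-Direction Methods

In iteration $t$, a *$q$-direction method* obtains a subspace $V_t\subseteq\mathbb R^s$ of dimension at most $q$ in one of two ways.

1. It draws $V_t$ from a distribution that is invariant under sign changes of the coordinates. The distribution may depend on the past.
2. It spans $V_t$ by any $q$ vectors from a pool of size $P$, generated before the run and independently of the losses. If no pool is used, set $P=1$.

It then chooses a point $w^t$, receives a fresh mini-batch, and may evaluate that mini-batch anywhere on the *slice* $w^t+V_t$. Earlier mini-batches are not revisited. Memory, computation, moves between slices, and the output in $\mathbb R^s$ are unrestricted.

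The first option covers Gaussian or Rademacher directions under any mask or diagonal preconditioner adapted to past losses and weights. The second covers low-rank directions, coordinate directions, and adaptively chosen seeds. WIS-MeZO is a $1$-direction method.

## 4 Methodology

### 4.1 Multi-Direction Estimates

For $1\le m\le s$, independent standard Gaussian $Z_1,\dots,Z_m\in\mathbb R^s$, and one mini-batch, define

$$
\hat g(w)=\frac1m\sum_{i=1}^m\frac{F(w+hZ_i,\mathcal B)-F(w-hZ_i,\mathcal B)}{2h}\,Z_i .
$$

The *plain update* is $w^{t+1}=w^t-\eta\hat g(w^t)$. For $m=1$, it is WIS-MeZO with step size $r\eta$.

### 4.2 The Recursive Algorithm

A step along a momentum vector would leave the slice. We therefore step along a Gaussian sketch of that vector.

**Algorithm 1.** Inputs: $w^0,h,m,\eta,a,N$.

1. Let $v^0$ be the average of $\lceil1/a\rceil$ independent copies of $\hat g(w^0)$.
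2. For $t=0,\dots,N-1$, draw a mini-batch and standard Gaussian vectors $Z_1,\dots,Z_m,Z'_1,\dots,Z'_m$. Set

$$
w^{t+1}=w^t-\frac\eta m\sum_{i=1}^m\langle Z_i',v^t\rangle Z_i',
\qquad
v^{t+1}=\hat g(w^{t+1})+(1-a)\big(v^t-\hat g(w^t)\big).
$$

Both estimates in step 2 use the same mini-batch and the same $Z_i$. This is a $2m$-direction method with at most $4m$ evaluations per mini-batch. The model undergoes only in-place seeded perturbations. The extra vector $v^t$ is determined by the seeds and loss values, so it can be kept on another machine at a cost of $O(m)$ communicated scalars per iteration.

## 5 Theoretical Analysis

We first bound the error of both updates and then show that the better of the two is optimal. Proofs are in Appendix A.

### 5.1 Convergence Analysis

The assumptions are those behind (1).

**Assumption 5.1 (Smooth Losses).** Every $F(\cdot,\mathcal B)$ is $L$-smooth in all weights, and $f(w^0)-\inf f\le\Delta$.

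**Assumption 5.2 (Gradient Noise).** Mini-batch gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 5.3 (Energy Capture).** The iterates satisfy $\|g(w)\|^2\ge\rho\|\nabla f(w)\|^2$, where $\rho\in(0,1]$.

Put $\omega=7s/m$, $\lambda^2=L^2h^2s$, and $g_h(w)=\mathbb E g(w+hZ)$.

**Lemma 5.4 (Estimator Moments).** Under Assumptions 5.1 and 5.2, $\mathbb E\hat g=g_h$, $\|g_h-g\|\le\lambda$, and

$$
\mathbb E\|\hat g(w)\|^2\le2\omega\big(\|g(w)\|^2+\sigma^2+\lambda^2\big),
\qquad
\mathbb E\|\hat g(w')-\hat g(w)\|^2\le\omega L^2\|w'-w\|^2 .
$$

The radius adds order $L^2h^2s$ to the noise level, compared with $L^2h^2s^2$ in (1).

**Theorem 5.5 (Convergence with Random Directions).** Suppose Assumptions 5.1–5.3 hold, and let $\gamma\in(0,1]$.

(i) The plain update with $\eta=\gamma/(4\omega L)$ satisfies

$$
\frac1N\sum_{t<N}\mathbb E\|\nabla f(w^t)\|^2\le\frac1\rho\left(\frac{16\omega L\Delta}{\gamma N}+\gamma\sigma^2+3\lambda^2\right).
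$$

(ii) Algorithm 1 with $a=\gamma/(16\omega)$, $\eta=\sqrt{a/8}/(\omega L)$ and $N\ge1/a$ satisfies

$$
\frac1N\sum_{t<N}\mathbb E\|\nabla f(w^t)\|^2\le\frac1\rho\left(\frac{62\,\omega^{3/2}L\Delta}{\sqrt\gamma\,N}+2\gamma\sigma^2+6\lambda^2\right).
$$

Part (i) has the classical ZO-SGD order and is included to cover the first branch. To compare the two parts, define

$$
\mathsf N(R)=\frac sq\left[\frac{\sigma^2}{\alpha^2}+\frac{L\Delta\sigma}{\alpha^3}\min\Big\{\frac\sigma\alpha,\,R\Big\}\right],
\qquad 0<\alpha\le\sigma .
$$

For $2\le q\le s$, take $m=\lfloor q/2\rfloor$, $\gamma=\alpha^2/(6\sigma^2)$ and $\lambda^2\le\alpha^2/18$. A uniformly chosen iterate of the better update then has $\mathbb E\|\nabla f\|^2\le\alpha^2/\rho$ after $O(\mathsf N(\sqrt{s/q}))$ mini-batches, including initialization. Unlike the schedule in (1), this tuning uses the target accuracy and $\sigma$.

### 5.2 Optimality Analysis

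**Theorem 5.6 (Lower Bound).** For every integer $D\ge1$ there are $c,C>0$, depending only on $D$, with the following property. Consider a $q$-direction method with $T\ge1$ iterations and pool size $P$, and set

$$
\Lambda=C\log(2sTP),\qquad R=\Lambda^{-3}\sqrt{s/q}.
$$

Suppose $0<\alpha\le\sigma$ and $C/\rho\le L\Delta/\alpha^2\le R^{2D}$. If the output satisfies $\mathbb E\|\nabla f\|^2\le\alpha^2/\rho$ on every problem for which Assumptions 5.1–5.3 hold at all $w\in\mathbb R^s$, then

$$
T\ge c\,\mathsf N(R).
$$

Because $D$ is arbitrary, the theorem covers every polynomial range of the parameters.

**Corollary 5.7 (Optimal Complexity).** Fix $A>1$ and let $s$ be sufficiently large. Suppose $2\le q\le s^{1-1/A}$, $P\le s^A$, $1\le\sigma/\alpha\le s^A$, and $C_A/\rho\le L\Delta/\alpha^2\le s^A$. The smallest number $T^*$ of iterations that guarantees $\mathbb E\|\nabla f\|^2\le\alpha^2/\rho$ satisfies

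$$
c_A\,\mathsf N\!\left(\frac{\sqrt{s/q}}{\log^3s}\right)\le T^*\le C_A\,\mathsf N\big(\sqrt{s/q}\big).
$$

The two sides have the same order when $\sigma/\alpha\le\sqrt{s/q}/\log^3s$. In that range, Theorems 5.5(i) and 5.6 also match for $q=1$. Solving for $\alpha^2/\rho$ with $L,\Delta,\sigma$ fixed gives the rate in the abstract once $T$ exceeds a constant multiple of $s/(q\rho^2)$.

## 6 Conclusion

Under the assumptions of Wen et al. (2026), random perturbations support a $T^{-2/3}$ rate, but it takes over only after about $(s/q)^3$ mini-batches. Before that point, tuned averaging is optimal among random-direction methods. A gap of at most $\log^3s$ remains on the faster branch. The lower bound does not cover methods that revisit old mini-batches, move frozen weights, or use information other than loss values once the support is fixed.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.4

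Let $\varphi:\mathbb R^s\to\mathbb R$ be odd with Lipschitz gradient. Gaussian integration by parts gives $\mathbb E[\varphi Z]=\mathbb E\nabla\varphi$ and

$$
\mathbb E[\varphi^2\|Z\|^2]=s\,\mathbb E\varphi^2+2\,\mathbb E[\varphi\langle\nabla\varphi,Z\rangle]
\le s\,\mathbb E\varphi^2+\tfrac12\mathbb E[\varphi^2\|Z\|^2]+2\,\mathbb E\|\nabla\varphi\|^2 .
$$

Since $\mathbb E\varphi=0$, the Gaussian Poincaré inequality gives $\mathbb E\varphi^2\le\mathbb E\|\nabla\varphi\|^2$. The average of $m$ independent copies of $\varphi(Z)Z$ therefore has second moment at most

$$
\Big(1+\frac{2s+4}m\Big)\mathbb E\|\nabla\varphi\|^2\le\omega\,\mathbb E\|\nabla\varphi\|^2.
$$

Fix $\mathcal B$ and let $\varphi_w(Z)=[F(w+hZ,\mathcal B)-F(w-hZ,\mathcal B)]/(2h)$. Its gradient is the mean of the selected gradients at $w\pm hZ$, so it lies within $Lh\|Z\|$ of the selected gradient at $w$. Also, $\|\nabla\varphi_{w'}-\nabla\varphi_w\|\le L\|w'-w\|$. Apply the preceding facts to $\varphi_w$ and $\varphi_{w'}-\varphi_w$, and average over $\mathcal B$. ∎

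### A.2 Proof of Theorem 5.5

Write $G_t=\mathbb E\|g(w^t)\|^2$ and $f_t=\mathbb Ef(w^t)$. By Assumption 5.3, it suffices to bound the average of $G_t$.

(i) Smoothness, Lemma 5.4, and $2\langle g,g_h\rangle\ge\|g\|^2-\lambda^2$ give

$$
f_{t+1}\le f_t-\frac\eta2(G_t-\lambda^2)+\frac{\eta\gamma}4(G_t+\sigma^2+\lambda^2).
$$

Thus $G_t\le4(f_t-f_{t+1})/\eta+\gamma\sigma^2+3\lambda^2$. Sum over $t$.

(ii) Put $U_t=\mathbb E\|v^t\|^2$ and $E_t=\mathbb E\|v^t-g_h(w^t)\|^2$. The step has conditional mean $-\eta v^t$ and second moment $\eta^2(1+(s+1)/m)\|v^t\|^2\le\omega\eta^2\|v^t\|^2$. Use smoothness, $L\omega\eta\le1/2$, and $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|v-g\|^2$ to obtain

$$
\sum_{t<N}\Big(G_t+\frac12U_t\Big)\le\frac{2\Delta}\eta+2\sum_{t<N}E_t+2N\lambda^2.
\tag{2}
$$

Next write $v^{t+1}=(1-a)v^t+a\hat g(w^t)+[\hat g(w^{t+1})-\hat g(w^t)]$. Conditioned on the past and the $Z_i'$, both estimates have mean $g_h$ at their arguments. Lemma 5.4 yields

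$$
E_{t+1}\le(1-a)E_t+4a^2\omega(G_t+\sigma^2+\lambda^2)+2\omega^2L^2\eta^2U_t .
$$

With the stated $a$ and $\eta$, summation gives

$$
\sum_{t<N}E_t\le\frac{E_0}a+\frac\gamma4\sum_{t<N}(G_t+\sigma^2+\lambda^2)+\frac14\sum_{t<N}U_t .
$$

Since $G_0\le2L\Delta$, initialization gives $E_0\le2a\omega(2L\Delta+\sigma^2+\lambda^2)$. Substituting into (2),

$$
\frac1N\sum_{t<N}G_t\le\frac{4\Delta}{\eta N}+\frac{8\omega}N(2L\Delta+\sigma^2+\lambda^2)+\gamma\sigma^2+5\lambda^2 .
$$

Finally, $4/\eta\le46\omega^{3/2}L/\sqrt\gamma$ and $8\omega/N\le\gamma/2$. ∎

### A.3 The Hard Instance

From now on, constants $c,C$ may depend on $D$. We first fix a small constant $\kappa$, then a large constant $C_1$, and choose the constant in $\Lambda$ last. The instance has a noise level $\varsigma\ge c$ and an integer parameter $1\le b\le(R/C_1)^2$. Set

$$
n=\lfloor s/(D+1)\rfloor,\qquad K=b^D,\qquad A_0=1,\qquad A_l=(b/\kappa)^{l-1}\quad(l\ge1).
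$$

The hypotheses imply $R\ge1$, so $n\ge cq\Lambda^6$, $b\le n/2$ and $K\le s^D$. Any fixed polynomial in $s,T,K,\Lambda$ multiplied by $e^{-\Lambda}$ can be made smaller than any prescribed constant. We call such quantities *negligible*.

**Scalar functions.** Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-3,3]$, and zero outside $(-4,4)$. Let $\phi$ be smooth and nonincreasing, constant on each of $(-\infty,-6]$, $[-1,1]$ and $[6,\infty)$, with $\phi'\le-1$ for $2\le|t|\le5$. Put

$$
\tau(t)=2\sin(t/2),\qquad
\chi(y)=\beta(\|y\|^2/R^2),\qquad
\tilde\beta=\beta*\big(\tfrac\Lambda\pi\operatorname{sech}(\Lambda\,\cdot)\big).
$$

For $t\in\mathbb R^b$, define gates $a_j(t)=\beta(t_j)\prod_{i<j}(1-\beta(t_i))$. Define $\tilde a_j$ in the same way from $\tilde\beta$.

**Lemma A.1 (Gates).**

(i) Both gate families are nonnegative and sum to at most $1$. Their first and second derivatives in any unit direction have $\ell_1$ norm at most $C$.

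(ii) If $|t|\notin(2,5)$, then $|\tilde\beta(t)-\beta(t)|\le2e^{-\Lambda}$. For every $t$ and $j\ge1$,

$$
|\tilde\beta^{(j)}(t)|\le2\,j!\,(3\Lambda)^j\min\{\tilde\beta(t),1-\tilde\beta(t)\}.
$$

*Proof.* (i) A nonnegative function with bounded second derivative satisfies $(\beta')^2\le C\beta$. This applies to $\tilde\beta$ with the same constant, so we treat only $\beta$.

Write $\beta_i=\beta(t_i)$, $Q_i=\prod_{l<i}(1-\beta_l)$, and $Q_{ij}=\prod_{l<j,\,l\ne i}(1-\beta_l)$ for $i<j$. The sums $\sum_i\beta_iQ_i$ and $\sum_{i<j}\beta_i\beta_jQ_{ij}$ are the probabilities of at least one and at least two successes in independent trials. Both are at most $1$.

For $|e_j|\le1$, the function $\Psi=\sum_je_ja_j$ satisfies

$$
|\partial_i\Psi|\le2|\beta_i'|Q_i,\qquad
|\partial_i^2\Psi|\le2|\beta_i''|,\qquad
|\partial_i\partial_j\Psi|\le2|\beta_i'\beta_j'|Q_{ij}.
$$

Thus its gradient, its Hessian diagonal, and the Frobenius norm of its off-diagonal Hessian are bounded. Maximize over the $e_j$.

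(ii) The kernel is a probability density with mass at most $2e^{-\Lambda}$ outside $[-1,1]$. For complex $|\delta|\le1/(3\Lambda)$,

$$
\left|\frac{\cosh\Lambda(t+\delta)}{\cosh\Lambda t}-1\right|\le e^{1/3}-1<\frac12.
$$

Hence $|\tilde\beta(t+\delta)|\le2\tilde\beta(t)$, and the same holds for $1-\tilde\beta$. Cauchy's estimates finish the proof. ∎

**The objective.** Use coordinates $w=(y_0,\dots,y_D)\in(\mathbb R^n)^{D+1}$, and write $x=y_0$. The *actual weights* are $\sqrt{A_l}\,y_l$. Any remaining selected weights are ignored, and one frozen weight $\zeta$ is held at $0$. The initial point is the origin. Diagonal scaling and deletion of coordinates preserve the class of $q$-direction methods.

Take a complete ordered $b$-ary tree with leaves at level $1$ and root $o$ at level $D+1$. Each non-root node $\nu$ has a *key* $u_\nu\in\mathbb R^n$. Each sibling group receives an independent, uniformly random orthonormal frame of keys. At level $l$, put $t_\nu=\langle u_\nu,y_l\rangle$. Each leaf also has an independent uniform *target* $p_\nu\in\{\pm n^{-1/2}\}^n$, which belongs to block $0$. Keys and targets are called *secrets*.

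At a leaf, define

$$
H_\nu=0,\qquad S_\nu=\tau(\langle p_\nu,x\rangle-1),\qquad \psi_\nu=\beta(16\|x-p_\nu\|^2).
$$

At a node of level $l+1$ with children $j=1,\dots,b$, define

$$
H_\nu=\chi(y_l)\sum_j\Big[A_l\phi(t_j)+a_j\big(H_j-\kappa^2A_l\psi_j\tau(t_j)\big)\Big],
$$

$$
S_\nu=\sum_j\tilde a_jS_j,\qquad
\psi_\nu=\chi(y_l)\,\beta\Big(\frac8b\sum_j\beta(t_j)\Big).
$$

The flag $\psi_\nu$ marks completion of the subtree and exposes its key. With $X=\prod_{l=0}^D\chi(y_l)$ and $c_0=\kappa^2/4$, set

$$
f_0=H_o-\kappa XS_o+\frac\kappa2\|x\|^2+\sum_{l=1}^D\frac{A_l}2\big(\|y_l\|-R/2\big)_+^2,
$$

$$
f=f_0+c_0\sqrt{1-\rho}\;K\sin\!\Big(\frac{\zeta}{K\sqrt\rho}\Big)(1-\psi_o).
\tag{3}
$$

**The noise.** Put $R'=2R\sqrt{D+1}$ and $z=w/R'$, so that $\|z\|\le1$ on the support of $X$. A mini-batch consists of independent standard Gaussian tensors $\Gamma_j$ of orders $j\ge0$, and

$$
F=f+X\mathcal N,\qquad
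\mathcal N(z)=\frac{\varsigma R}{\sqrt n}\sum_{j\ge0}2^{-j}\langle\Gamma_j,z^{\otimes j}\rangle .
$$

We replace $\mathcal N$ by zero if some $\Gamma_j$ has norm greater than $2(j+1)\sqrt s$ as a multilinear form. For $j\ge1$, the Sudakov–Fernique inequality bounds the expected norm by $j\sqrt s$, because $\|\bigotimes_ie_i-\bigotimes_ie_i'\|^2\le\sum_i\|e_i-e_i'\|^2$ for unit vectors. Gaussian concentration then bounds the probability of replacement by $2e^{-s/2}$. The noise remains symmetric, so $\mathbb EF=f$.

**Lemma A.2 (Geometry).** In the actual weights, every $F$ is $C(1+\varsigma/R+1/(K\rho))$-smooth, the initial gap is at most $CK$, and $\|\nabla F-\nabla f\|\le C\varsigma$. On $\zeta=0$, Assumption 5.3 holds everywhere, and $\|\nabla f\|^2\ge c_0^2/\rho$ wherever $\psi_o=0$.

*Proof. Smoothness.* Say that a function has *size* $A$ if its derivatives of orders $i=0,1,2$ in the actual weights are at most $CA^{1-i/2}$. Say that a family has *scale* $A$ if its derivatives of those orders in unit directions are at most $CA^{-i/2}$ in $\ell_1$. By the product rule, combining functions of size $A$ with weights of scale $A$ preserves size $A$.

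For children at level $l$, the gates, each $\psi_j$, and each $\tau(t_j)$ have scale $A_l$. By orthonormality, $A_l\sum_j\phi(t_j)$ has size $bA_l$. Both $\chi(y_l)$ and the parent's flag have scale $bA_l=\kappa A_{l+1}$. Induction shows that $H_o$ has size $K$, that $XS_o$ has size $1$, and that $\psi_o$ has scale $K$. This gives the gap and smoothness bounds for $f$.

On the unit ball, the derivatives of $\mathcal N$ in $z$ through order two are at most $C\varsigma R$. Hence $X\mathcal N$ has gradient at most $C\varsigma$ and Hessian at most $C\varsigma/R$.

*Gradient.* We claim that $\psi_o<1$ forces $\|\nabla_{y_l}f_0\|\ge c_0A_l$ for some $l\ge0$. In this part, $C$ does not depend on $\kappa$.

Suppose the claim fails. We descend the tree, maintaining a node $\nu$ of level $l+1$ with $\psi_\nu<1$. We also maintain three properties at each level already passed:

- the block has norm below $R$;
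- no node in the sibling group on the path has $|t_j|\in[2,5]$;
- the path takes the first sibling with $|t_j|<2$.

As a function of $y_0,\dots,y_l$, the function $H_o$ then equals $H_\nu-\kappa^2A_{l+1}\tau(t_\nu)\psi_\nu$ plus a constant. The flag term is absent at the root. By Lemma A.1, $S_o$ and $S_\nu$ differ negligibly in value and in gradient with respect to these blocks.

Let $l\ge1$. The children satisfy $|H_j|\le C\kappa A_l$. Apart from the radial penalty, the $y_l$-gradient has norm at most $C\sqrt b\,A_l$. Therefore $(\|y_l\|-R/2)_+\le C\sqrt b$. For large $C_1$, this gives $\|y_l\|<R$, and the penalty gradient is $A_l\mu y_l$ with $0\le\mu\le\kappa^3$.

If a child has $|t_j|\in[2,5]$, the derivative along $u_j$ is at most $A_l(-1+C\kappa)$, a contradiction. Since $\psi_\nu<1$, some child has $|t_j|<2$. Take the first. The exact gates and $\psi_\nu$ are locally constant, $\tilde\beta'(t_j)$ is negligible, and $\tau'(t_j)\ge1/2$. The derivative along $u_j$ is thus at most $A_l(-\kappa^2\psi_j/2+3\kappa^3)$. It follows that $\psi_j<1$, and the descent continues.

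At the leaf, $\psi_\nu<1$ gives $\|x-p_\nu\|>1/3$. The function $\frac12\|x\|^2-S_\nu$ is $\frac12$-strongly convex with minimizer $p_\nu$. Hence $\|\nabla_xf_0\|\ge\kappa/6-C\kappa^2$ if $\|x\|\le R$, and $\|\nabla_xf_0\|\ge\kappa(R-C)$ otherwise. This contradiction proves the claim.

In the actual weights, the selected gradient therefore has norm at least $c_0$ whenever $\psi_o<1$. At $\zeta=0$, the frozen partial derivative is $c_0\sqrt{(1-\rho)/\rho}\,(1-\psi_o)$. The remaining assertions follow. ∎

### A.4 The Information Bound

**Lemma A.3 (Slow Progress).** Let $n_0=\lfloor c\varsigma^2n/q\rfloor$, with $c$ small enough. If $T<n_0K/2^{D+1}$, the output has $\psi_o=0$ with probability at least $1/2$ over the secrets and the run.

*Proof.* We reveal the entire restriction of each loss to its slice, and we regard the output as a one-point slice at iteration $T+1$.

*Step 1: the directions are nearly orthogonal to all secrets.* Let $E$ be a fixed subspace of dimension at most $q+1$. Conditioned on the other secrets, any secret $\xi$ satisfies

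$$
\Pr(\|\operatorname{proj}_E\xi\|>\vartheta)\le5^{q+1}e^{-n\vartheta^2/16}.
\tag{4}
$$

This follows from a $\frac12$-net of the unit sphere of $E$. For targets, use Hoeffding's inequality. For keys, use the spherical-cap bound in dimension at least $n/2$.

Put $\theta=10\Lambda\sqrt{q/n}$. Call iteration $t$ *regular* if $\|\operatorname{proj}_{V_t}\xi\|\le\theta$ for every secret. For pool directions, apply (4) to all of the at most $P^q\le e^{q\Lambda}$ spans.

For sign-invariant directions, each secret satisfies $\|\xi\|_\infty^2\le4\Lambda/n$ except with probability $2ne^{-2\Lambda}$. Given the secrets and the past, sign invariance lets us replace $\xi$ by a copy with independent random signs. The same net and Hoeffding's inequality bound the failure probability by $5^qe^{-n\theta^2/(32\Lambda)}\le e^{-2\Lambda}$.

A union bound shows that each iteration is regular with probability at least $1-e^{-\Lambda}$. This also holds in every modified game below.

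Let $\Pi_{t,l}$ project onto the linear span of the block-$l$ components of slice $t$. Its rank is at most $q+1$. A level-$l$ key is *found* at the first iteration with $\|\Pi_{t,l}u_\nu\|>\theta$. A target is found at the first iteration with $\|\Pi_{t,0}p_\nu\|>1/2$. Before its key is found, $|t_\nu|\le2R\theta\le1$ on the slice wherever $\chi(y_l)\ne0$.

Define three times, each equal to $\infty$ if the event has not occurred by iteration $T+1$.

- $\mathsf T_\nu$ is the time at which the key of $\nu$ is found.
- $\mathsf F_\nu$ is the time at which the target is found, if $\nu$ is a leaf. Otherwise it is the first time by which more than $b/2$ keys of its children have been found.
- $\mathsf O_\nu$ is the largest $\mathsf T_j$ among the earlier siblings of $\nu$ and of its ancestors. It equals $1$ if there are none.

Before $\mathsf F_\nu$, the flag $\psi_\nu$ vanishes on the slice. It suffices to show that $\mathsf F_o=\infty$ with probability at least $1/2$.

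*Step 2: the noise hides slowly varying signals.* For a series $Y(z)=\sum_j\langle Y_j,z^{\otimes j}\rangle$, put $\|Y\|_*=\sum_j2^j\|Y_j\|_F$. This norm is submultiplicative. Adding $Y$ shifts the Gaussian coefficients of the untruncated noise, so

$$
\mathrm{KL}(Y+\mathcal N\,\|\,\mathcal N)\le\frac{n\|Y\|_*^2}{2\varsigma^2R^2}.
\tag{5}
$$

Represent the slice with $w^t\perp V_t$. On it,

$$
\langle\xi,w\rangle=t_0+\langle e,z\rangle,\qquad t_0=\langle\xi,w^t\rangle,\quad e=R'\operatorname{proj}_{V_t}\xi .
$$

In a regular iteration, $\|e\|\le R'\theta\le1/(18\Lambda)$. Lemma A.1(ii) then gives

$$
\|\tilde\beta(t_0+\langle e,z\rangle)-\tilde\beta(t_0)\|_*\le\min\{\tilde\beta(t_0),1-\tilde\beta(t_0)\}.
$$

Consequently, on the slice,

$$
\|\tilde\beta\|_*\le2,\qquad \|1-\tilde\beta\|_*\le\min\{1,\,2(1-\tilde\beta(t_0))\}.
\tag{6}
$$

Expand $S_o=\sum_{\text{leaves}}\pi_\nu S_\nu$. Each $\pi_\nu$ is a product of $D$ factors $\tilde\beta$ and some factors $1-\tilde\beta$. Thus $\|\pi_\nu\|_*\le2^D$, regardless of $b$. The sine series gives $\|S_\nu\|_*\le C$.

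Define the *ideal game* by leaving the noise untruncated and, at iteration $t$, replacing $\tilde\beta(t_\nu)$ by $1$ whenever $\mathsf T_\nu>t$. The bound on $\pi_\nu$ remains valid.

If a regular slice meets $\{X\ne0\}$, every replaced factor has $|t_0|\le2$. By (6), the replacements change $S_o$ by at most $CKbe^{-\Lambda}$ in norm. On other regular slices they do not change the answer. By (5), Pinsker's inequality and successive couplings, the real and ideal games agree except with negligible probability. We work in the ideal game from now on.

*Step 3: secrets are found in order.* Before $\min\{\mathsf T_\nu,\mathsf F_\nu\}$, the answers are unchanged if we set $t_\nu=0$ and treat its key as never found. The resulting game does not involve $u_\nu$, and its slices agree with the ideal ones up to and including that time. By (4),

$$
\Pr\big(\mathsf T_\nu\le\min\{\mathsf F_\nu,T+1\}\big)\le(T+1)e^{-3\Lambda}.
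\tag{7}
$$

For a leaf, the ideal weight $\pi_\nu$ is zero before $\mathsf O_\nu$. Before $\min\{\mathsf F_\nu,\mathsf O_\nu\}$, we may therefore delete both $S_\nu$ and $\psi_\nu$, which removes $p_\nu$. The same argument gives

$$
\Pr\big(\mathsf F_\nu\le\min\{\mathsf O_\nu,T+1\}\big)\le(T+1)e^{-n/100}.
\tag{8}
$$

The union of all events in (7) and (8) has negligible probability.

*Step 4: most targets take $n_0$ iterations.* Call a leaf *fast* if $\mathsf F_\nu\le\min\{\mathsf O_\nu+n_0,T+1\}$, and *slow* otherwise. Fix a leaf and write $p=p_\nu$. Modify the game by deleting $\psi_\nu$ throughout and deleting $S_\nu$ from iteration $\mathsf O_\nu+n_0$ onward. If the leaf is fast in the ideal game, then $p$ is also found in this game. Now $p$ enters at most $n_0$ answers.

Flipping coordinate $i$ of $p$ changes the signal by

$$
Y^{(i)}=2\kappa\,\pi_\nu\,p_ix_i\int_0^1\tau'(\langle p^v,x\rangle-1)\,dv,
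$$

where $p^v$ runs along the segment between the two targets. In a regular iteration, $\|\operatorname{proj}_{V_t}p^v\|\le\theta+2/\sqrt n\le2\theta$. The integral therefore has $\|\cdot\|_*$ norm at most $C$. On the slice, $x_i=\langle\Pi_{t,0}e_i,x\rangle$, where $e_i$ is the coordinate vector. Hence

$$
\|Y^{(i)}\|_*\le CR\,\|\Pi_{t,0}e_i\|/\sqrt n .
$$

By (5), the divergence between the two answer laws, in either order, is at most $C\|\Pi_{t,0}e_i\|^2/\varsigma^2$. These bounds sum over $i$ to at most $C(q+1)/\varsigma^2$.

Let $\mathcal H$ be the transcript, and let $\mathcal R$ contain the other secrets and all randomness of the method. Independence of the coordinates of $p$ gives

$$
I(p;\mathcal H\mid\mathcal R)\le\sum_iI(p_i;\mathcal H\mid p_{-i},\mathcal R).
$$

Apply the chain rule over iterations. The information that one answer carries about one sign is at most the preceding divergence bound in a regular iteration, and is always at most $\log2$. Therefore

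$$
I(p;\mathcal H\mid\mathcal R)\le Cqn_0/\varsigma^2+nTe^{-\Lambda}.
$$

By (4), a target independent of the transcript is found with probability at most $(T+1)e^{-n/100}$. Data processing for the indicator of this event (Fano's inequality) gives

$$
\Pr(\nu\text{ is fast})\le\frac{I(p;\mathcal H\mid\mathcal R)+\log2}{n/100-\log(T+1)}\le\frac1{10}.
$$

*Step 5: the delays add.* Call a leaf *essential* if its path from the root uses only the first $\lceil b/2\rceil$ children at each level. There are at least $K/2^D$ essential leaves. By Markov's inequality, at least half are slow with probability at least $4/5$.

Exclude the events in (7) and (8), and let $m_\nu$ count the slow essential leaves in the subtree of $\nu$. We claim that

$$
\mathsf F_\nu<\infty\quad\Longrightarrow\quad\mathsf F_\nu\ge\mathsf O_\nu+n_0m_\nu .
$$

For a leaf, this follows from (8) and the definition of slow. At an internal node, some child $J>b/2$ has $\mathsf T_J\le\mathsf F_\nu$. For any child with $\mathsf T_j<\infty$, (7) and induction give $\mathsf T_j>\mathsf F_j\ge\mathsf O_j+n_0m_j$. Moreover, $\mathsf O_j\ge\mathsf T_{j-1}$ and $\mathsf O_1=\mathsf O_\nu$. Chaining these inequalities from $J$ down to $1$ proves the claim, because later children contain no essential leaves.

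At the root, $\mathsf F_o\le T+1$ would now imply $T\ge n_0K/2^{D+1}$. Restoring the negligible events proves the lemma. ∎

### A.5 Proof of Theorem 5.6

Set $\mathcal L=\max\{1,\sigma/(\alpha R)\}$ and $\mathcal K=L\Delta/(\alpha^2\mathcal L)$. Then

$$
\mathsf N(R)=\frac{s\sigma^2}{q\alpha^2}(1+\mathcal K).
$$

Take $b=\lfloor(c_1\mathcal K)^{1/D}\rfloor$ for a small constant $c_1$.

Suppose first that $b\ge1$. Then $2^{-D}c_1\mathcal K\le K\le c_1\mathcal K$. The hypotheses give $b\le(R/C_1)^2$ and $K\rho\mathcal L\ge1$. For a large constant $C_2$, put

$$
\mathfrak g=\frac{2\alpha}{c_0},\qquad
\varsigma=\frac\sigma{C_2\mathfrak g},\qquad
\ell=\frac{C_2\mathfrak g\mathcal L}{L}.
$$

Replace $F(W)$ by $\mathfrak g\ell F(W/\ell)$, where $W$ denotes all actual weights. By Lemma A.2, the new losses are $L$-smooth and have gradient variance at most $\sigma^2$. Their gap is at most $CK\alpha^2\mathcal L/L\le\Delta$, and Assumption 5.3 holds at every $w$.

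If $T<n_0K/2^{D+1}$, Lemma A.3 gives $\|\nabla f\|^2\ge4\alpha^2/\rho$ at the output with probability at least $1/2$. Some fixed choice of secrets then violates the assumed guarantee. Since $\sigma\ge\alpha$ and $s/q\ge\Lambda^6$, we have $n_0\ge cs\sigma^2/(q\alpha^2)$. Thus $T\ge c\,\mathsf N(R)$.

If $b=0$, then $\mathcal K<1/c_1$, and it suffices to prove $T\ge n_0$. Use a single target $p$ and define $f$ by (3) with

$$
K=1,\qquad f_0=\tfrac12\|x-p\|^2,\qquad \psi_o=\beta(16\|x-p\|^2).
$$

Let $F=f+\varsigma\langle\Gamma,x\rangle/\sqrt n$, with $\Gamma$ standard Gaussian. These losses are $C/\rho$-smooth, with gap at most $C$ and variance $\varsigma^2$. The selected gradient has norm at least $1/3\ge c_0$ wherever $\psi_o<1$, so the last two assertions of Lemma A.2 hold.

Rescale as above with $1/\rho$ in place of $\mathcal L$. The gap becomes at most $C\alpha^2/(\rho L)\le\Delta$. Flipping $p_i$ costs $2\|\Pi_{t,0}e_i\|^2/\varsigma^2$ in divergence per iteration. If $T\le n_0$, the calculation in Step 4 shows that $p$ is found with probability at most $1/10$. The assumed guarantee again fails. ∎

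### A.6 Proof of Corollary 5.7

The upper bound follows from the tuning after Theorem 5.5. For the lower bound, we may assume $T\le2s^{4A}$, since $\mathsf N\le2s^{4A}$. Take $D=\lceil2A^2\rceil$. Then $\Lambda=O_A(\log s)$, and $R^2\ge s^{1/(2A)}$ for large $s$. Hence $L\Delta/\alpha^2\le R^{2D}$, and Theorem 5.6 applies. ∎
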